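# The Constrained Minimum Weighted Sum of Job Completion Times Problem Has No PTAS Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single machine scheduling where one weighted sum of completion times is minimized and a second one must stay within a budget. Levin and Woeginger stated that this problem has a polynomial time approximation scheme. We do not give a simpler proof of that statement, because it is false unless P = NP: with numbers encoded in binary, every constant approximation ratio is NP-hard to achieve. We then give short proofs of two weaker statements. A scheme exists if the budget may be exceeded by a factor $1+\varepsilon$. A scheme that respects the budget exists if the processing times, or the objective weights, lie within a constant factor of each other.

## 1 Introduction

We are given $n$ jobs for a single machine, and an integer budget $U$. Job $j$ has a length $p_j$ and two weights $w_j$ and $u_j$. These are positive integers, encoded in binary. A schedule is an ordering $\pi$ of the jobs, and $C_j=C_j^\pi$ is the time at which it completes job $j$. For any weights $v$ we write $F_v(\pi)=\sum_j v_jC_j^\pi$. The *constrained minimum weighted sum of job completion times problem* (CWSCT) is

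$$\text{minimize } F_w(\pi)\quad\text{subject to}\quad F_u(\pi)\le U. \tag{1}$$

A schedule is *feasible* if it respects the budget, its *cost* is $F_w(\pi)$, and OPT is the optimal cost. A $\rho$-approximation algorithm runs in polynomial time and returns a feasible schedule of cost at most $\rho\,\mathrm{OPT}$ whenever the instance is feasible. A polynomial time approximation scheme (PTAS) achieves $\rho=1+\varepsilon$ for every fixed $\varepsilon>0$.

For a job set $Q$, let $p(Q)$ and $v(Q)$ denote its total length and weight. We will often use the identity

$$F_v(\pi)=\sum_j p_jv_j+\sum_{i\text{ before }j}p_iv_j. \tag{2}$$

It shows that moving job $j$ later, past a run $Q$ of consecutive jobs, changes $F_v$ by $v_jp(Q)-p_jv(Q)$. This gives Smith's rule [11]: for arbitrary real weights, sorting a run by non-increasing *ratio* $v_j/p_j$ minimizes $F_v$ over all orders of that run.

**Our Results.** The main theorem of Levin & Woeginger [7, 8] states that CWSCT has a PTAS. In Section 2 we show that, unless P = NP, it does not even have a $2^{n^c}$-approximation algorithm for any constant $c$. If P = NP, then CWSCT can be solved exactly in polynomial time. So the theorem at full strength is equivalent to P = NP.

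The positive results below are therefore weaker than that theorem. Section 3 gives a scheme for all feasible instances that may exceed the budget by a factor $1+\varepsilon$. Unless P = NP, neither its error in the cost nor its error in the budget can be removed. Section 4 locates the faulty step in [7], and gives a PTAS with exact budget when $p_{\max}/p_{\min}$ or $w_{\max}/w_{\min}$ is bounded by a constant.

Apart from Smith's rule, the only outside result we use is the NP-hardness of Partition [5]. Our reduction uses exponentially large numbers, so it says nothing about data encoded in unary.

**Known Results.** Levin & Woeginger [7] prove that CWSCT is NP-hard, and that result is not affected. Their scheme adapts the Lagrangian method of Ravi & Goemans [9] for constrained spanning trees. Our comments on their proof refer to the conference version [7]. The journal version [8] announces the same theorem, but we have not examined its proof. Angel, Bampis & Gourvès [3] approximate cost and budget within a factor of 2 each. Angel, Bampis & Fishkin [2] approximate the weighted and the unweighted sum of completion times simultaneously.

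The closest hardness result we know is due to Ambühl, Mastrolilli, Mutsanas & Svensson [1]: minimizing one weighted sum under interval order precedence constraints is NP-hard. Our reduction also uses an interval order and geometrically scaled jobs. It needs its own construction, since the weights $w$ will only let us force a job ahead of much longer jobs. Encoding Partition as a quadratic function is standard; see Badics & Boros [4].

Section 3 combines three known ideas: grouping jobs by ratio as in Skutella & Woeginger [10], shifting as in Hochbaum & Maass [6], and trimming a dynamic program as in Woeginger [12]. The Lagrangian argument in Section 4 comes from [7, 9].

## 2 Inapproximability

Let $a_1,\dots,a_m$ be positive integers with even sum $2T$. Partition asks whether $a(S)=\sum_{i\in S}a_i$ equals $T$ for some index set $S$. Let $R\ge1$ be an integer, the approximation ratio to be ruled out.

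The weights $w$ will serve only to enforce certain precedence constraints. Under these constraints, minimizing $F_u$ will amount to minimizing $(a(S)-T)^2$. Put

$$n=4m+1,\qquad K=100RnT^2,\qquad L=K^{m+1},\qquad M=L^3.$$

There is one job $Z$, and there are four jobs for each index $i=1,\dots,m$:

| job $j$ | length $p_j$ | weight $u_j$ | target time $d_j$ |
|---|---|---|---|
| $Z$ | $1$ | $-L^2$ | $2T+1$ |
| $A_i$ | $a_i$ | $K^ip_j$ | $2M^{2i-1}$ |
| $B_i$ | $2a_iL/K^i$ | $K^ip_j$ | $2M^{2i-1}$ |
| $X_i$ | $M^{2i-1}$ | $2K^ip_j-\delta_i$ | $2M^{2i}$ |
| $Y_i$ | $M^{2i}$ | $2K^ip_j+\delta_i$ | $2M^{2i}$ |

The objective weights are the integers $w_j=D/d_j$, where $D=2(2T+1)M^{2m}$. The rationals $\delta_i\in[-1,1]$ and the budget $U$ are chosen in Lemma 3. At the end we turn the $u_j$ into positive integers.

Call the jobs $A_i,B_i$ *small* and the jobs $X_i,Y_i$ *big*. The small jobs and $Z$ have total length at most

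$$1+2T+4TL/K\le L/8. \tag{3}$$

Hence every big job is at least twice as long as all shorter jobs together.

A schedule is *admissible* if

- (a) $Z$ precedes all jobs $B_i$ and all big jobs;
- (b) $A_i$ and $B_i$ precede $Y_i$, for every $i$;
- (c) $X_i$ and $Y_i$ precede $X_k$ and $Y_k$, for all $i<k$.

Every index set $S$ defines an admissible schedule

$$\pi_S=(A_i)_{i\notin S},\ Z,\ (B_i)_{i\notin S},\ G_1,\ \dots,\ G_m.$$

The two lists in parentheses run by decreasing index. The group $G_i$ is $X_iA_iB_iY_i$ if $i\in S$, and is $Y_iX_i$ if $i\notin S$.

**Lemma 1.** *Every schedule $\pi_S$ has cost at most $nD$. Every schedule of cost at most $RnD$ is admissible.*

*Proof.* In $\pi_S$, job $Z$ completes by time $2T+1$. No job longer than $X_i$ precedes $A_i$ or $B_i$, and no job longer than $Y_i$ precedes $X_i$ or $Y_i$. So every job has $C_j\le d_j$, that is, $w_jC_j\le D$.

Whenever (a), (b) or (c) requires $j$ to precede $j'$, we have $p_{j'}>Rn\,d_j$. Indeed, $p_{j'}\ge 2K$ in (a), and $p_{j'}/d_j\ge M/2$ in (b) and (c). A violation therefore gives $w_jC_j>RnD$. ∎

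**Lemma 2.** *For any $\delta_1,\dots,\delta_m\in[-1,1]$, some $\pi_S$ minimizes $F_u$ among all admissible schedules.*

*Proof.* Moving a small job $j$ of index $i$ later, past a run $Q$, changes $F_u$ by $p_j\Delta_i(Q)$, where

$$\Delta_i(Q)=K^ip(Q)-u(Q).$$

Moving it earlier, past $Q$, changes $F_u$ by $-p_j\Delta_i(Q)$. We need the sign of $\Delta_i(Q)$ in two situations.

(i) *If $Q$ consists of $X_i$ and jobs shorter than $X_i$, then $\Delta_i(Q)<0$.* Here $p(Q)\le\frac32p(X_i)$. Only $Z$ has negative weight, so $u(Q)\ge2K^ip(X_i)-1-L^2$. Thus $\Delta_i(Q)\le L^2+1-\frac12K^iM<0$.

(ii) *If $Q$ contains a job that is not small, but no big job of index at least $i$, then $\Delta_i(Q)>0$.* By (3), the small jobs have total $u$-weight at most $K^mL/8\le L^2$. So together they contribute at least $-L^2$ to $\Delta_i(Q)$. Every other job in $Q$ contributes more than $L^2$: job $Z$ contributes $K^i+L^2$, and a big job of index $h<i$ contributes at least $(K^i-2K^h)M-1$.

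Now take an admissible schedule that minimizes $F_u$. Let $S$ be the set of indices $i$ for which $X_i$ precedes $Y_i$.

Let $i\in S$. If $A_i$ or $B_i$ preceded $X_i$, we could move it directly behind $X_i$. This would keep the schedule admissible and would decrease $F_u$ by (i). So both jobs lie between $X_i$ and $Y_i$.

Let $i\notin S$. Then $A_i$ and $B_i$ precede all big jobs of index at least $i$. Moving $A_i$ to the front, or $B_i$ directly behind $Z$, keeps the schedule admissible. By (ii) and minimality, these moves pass only small jobs. So $A_i$ precedes $Z$, and $B_i$ lies between $Z$ and the first big job.

The schedule thus agrees with $\pi_S$ up to the order within runs of small jobs. In $\pi_S$ all these runs obey Smith's rule for $u$, so $\pi_S$ is a minimizer as well. ∎

**Lemma 3.** *In polynomial time one can compute rationals $\delta_1,\dots,\delta_m\in[-1,1]$ and $U$ such that $F_u(\pi_S)\le U$ holds exactly when $a(S)=T$.*

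*Proof.* Let $s_i=1$ for $i\in S$ and $s_i=0$ otherwise. We evaluate (2) pair by pair as a function of these bits.

The order of a pair that contains $Z$, or of two jobs with the same index, depends on at most one bit. Now let $i<k$. The jobs $X_k$ and $Y_k$ always follow all jobs of index $i$. If $k\in S$, then so do $A_k$ and $B_k$. If $k\notin S$, then $A_k$ and $B_k$ precede all jobs of index $i$, except that $B_k$ follows $A_i$ when $i\notin S$.

So the only pairs whose order depends on two bits are $\{A_i,B_k\}$ with $i<k$. In such a pair, $B_k$ comes first exactly when $s_i(1-s_k)=1$. Its contribution to (2) is a constant minus $c_{ik}s_i(1-s_k)$, where

$$c_{ik}=p(A_i)u(B_k)-p(B_k)u(A_i)=2La_ia_k(1-K^{i-k}).$$

Collecting the linear terms, we obtain

$$F_u(\pi_S)=F_u(\pi_\emptyset)+\sum_i g_is_i+\sum_{i<k}c_{ik}s_is_k,\qquad g_i=F_u(\pi_{\{i\}})-F_u(\pi_\emptyset). \tag{4}$$

We use $\delta_i$ to control $g_i$. Let $P_i$ be the total length of the four jobs of index $i$. The parameter $\delta_i$ contributes $\delta_i(C_{Y_i}-C_{X_i})$ to $F_u(\pi_S)$, and $C_{Y_i}-C_{X_i}=s_iP_i-p(X_i)$. Hence $g_i=g_i^0+\delta_iP_i$, where the integer $g_i^0$ is the value of $g_i$ for $\delta_1=\dots=\delta_m=0$. We choose

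$$\delta_i=\frac{La_i(a_i-2T)-g_i^0}{P_i},\qquad\text{and then}\qquad U=F_u(\pi_\emptyset)-LT^2.$$

With this choice, (4) becomes

$$F_u(\pi_S)-U=L\Big((a(S)-T)^2-2\sum_{i<k}a_ia_kK^{i-k}s_is_k\Big).$$

The subtracted term lies between $0$ and $4T^2/K<1$. Since $a(S)-T$ is an integer, $F_u(\pi_S)\le U$ holds exactly when $a(S)=T$.

It remains to check $|\delta_i|\le1$. To bound $g_i^0$, use the weights with $\delta_1=\dots=\delta_m=0$ and transform $\pi_\emptyset$ into $\pi_{\{i\}}$. First swap $Y_i$ and $X_i$. They have equal ratios, so $F_u$ does not change. Then move $B_i$, and afterwards $A_i$, directly behind $X_i$.

Each of these two moves passes a run $Q$ with $p(Q)\le2M^{2i-1}$. Every job has $|K^i-u_j/p_j|\le2L^2$, so $|\Delta_i(Q)|\le4L^2M^{2i-1}$. By (3),

$$|g_i^0|\le (L/8)\cdot4L^2M^{2i-1}=M^{2i}/2.$$

Moreover $|La_i(a_i-2T)|\le LT^2\le M/2$ and $P_i\ge M^{2i}$. Therefore $|\delta_i|\le1$. ∎

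We now make the weights positive integers. By (2), the value $F_p(\pi)$ is the same integer for all schedules. Add $2L^2p_j$ to every $u_j$, and add $2L^2F_p$ to $U$. Then multiply all $u_j$ and $U$ by $P_1\cdots P_m$. Neither step changes the set of feasible schedules. All numbers have $O(m^3\log K)$ bits, so the construction takes time polynomial in $m$, $\log T$ and $\log R$.

If $a(S)=T$ for some $S$, then $\pi_S$ is feasible by Lemma 3 and has cost at most $nD$ by Lemma 1. Conversely, suppose that some feasible schedule has cost at most $RnD$. It is admissible by Lemma 1. Then some $\pi_S$ is feasible by Lemma 2, and $a(S)=T$ by Lemma 3. It is therefore NP-hard to distinguish the following two cases:

- Some schedule has $F_u\le U$ and $F_w\le nD$.
- No schedule has $F_u\le U$ and $F_w\le RnD$.

An $R$-approximation algorithm distinguishes them. So does an algorithm that attains cost at most OPT while exceeding the budget by a factor of at most $R$: run it with objective $F_u$ and with budget $nD$ on $F_w$. The reduction remains polynomial for $R=2^{n^c}$, which proves our main result.

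**Theorem 1.** *Let $c$ be a positive integer. Unless P = NP, problem CWSCT with binary input has no $2^{n^c}$-approximation algorithm, and in particular no PTAS. Under the same assumption, no polynomial time algorithm finds, for every feasible instance, a schedule with $F_w\le\mathrm{OPT}$ and $F_u\le2^{n^c}U$.*

## 3 The Approximation Scheme with a Relaxed Budget

Fix a feasible instance and an optimal schedule $\pi^*$. We may assume that $k=1/\varepsilon$ is an integer with $k\ge2$. We first simplify $\pi^*$, and then search for the simplified schedule by dynamic programming.

Guess a power of two $V$ with $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$. There are polynomially many candidates, since $1\le\mathrm{OPT}\le(\sum_jw_j)(\sum_jp_j)$. Put $\lambda=V/U$ and $\ell_j=w_j+\lambda u_j$. Then

$$\Lambda:=F_\ell(\pi^*)\le\mathrm{OPT}+V\le\min\{3\,\mathrm{OPT},\ 2\lambda U\}. \tag{5}$$

Below, $v$ stands for any of the weight vectors $w$, $\lambda u$ and $\ell$. In each case $0\le v_j\le\ell_j$.

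The *level* of job $j$ is $h_j=\lfloor\log_k(\ell_j/p_j)\rfloor$. Given a shift $s\in\{0,\dots,k-1\}$, we put $j$ into *band* number $\lfloor(h_j+s)/k\rfloor$. Let $\pi'$ run the bands by decreasing number, keeping the order of $\pi^*$ within each band.

**Lemma 4.** *There is a shift for which $F_v(\pi')\le F_v(\pi^*)+\varepsilon\Lambda$ holds for all three choices of $v$.*

*Proof.* Let $j$ precede $i$ in $\pi^*$. If $\pi'$ reverses this pair, then $h_i>h_j$, and the contribution of the pair to (2) grows by at most $p_i\ell_j$. If $h_i\ge h_j+2$, then $p_i\ell_j\le\varepsilon p_j\ell_i$. If $h_i=h_j+1$, then $p_i\ell_j\le p_j\ell_i$, and only one of the $k$ shifts separates the pair. So on average over the shifts, the sum of $p_i\ell_j$ over all reversed pairs is at most $\varepsilon\sum_{j\text{ before }i}p_j\ell_i\le\varepsilon\Lambda$. ∎

We guess such a shift. Define the constants

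$$\eta=\frac{\varepsilon}{2k^k},\qquad H=\lceil\log_{1+\varepsilon}(1/\eta)\rceil,\qquad q=2H+3.$$

A *plan* partitions each band into a list of $q$ possibly empty *blocks*. It yields a schedule that runs the bands by decreasing number, the blocks in list order, and the jobs of a block in any order. Let $\hat C_j$ be the time at which the block of $j$ ends. The *charge* $\hat F_v=\sum_jv_j\hat C_j$ is an upper bound on $F_v$ for this schedule.

**Lemma 5.** *Some plan has $\hat F_w\le(1+12\varepsilon)\mathrm{OPT}$ and $\hat F_u\le(1+8\varepsilon)U$.*

*Proof.* All completion times refer to $\pi'$. Consider a band $B$ that starts at time $t$. Mark the times $t+\eta(1+\varepsilon)^hp(B)$ for $h=0,\dots,H$. The last mark is at or after the end of $B$.

Each job $j\in B$ whose interval $(C_j-p_j,C_j]$ contains a mark forms its own block. The maximal runs of other jobs form the remaining blocks, giving at most $q$ in total. Each such run lies before the first mark or between two consecutive marks. Hence

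$$\hat C_j-C_j\le\eta\,p(B)+\varepsilon C_j\qquad\text{for all }j\in B.$$

The ratios $\ell_j/p_j$ in $B$ lie in some interval $[r,rk^k]$, and $\sum_{j\in B}p_jC_j\ge p(B)^2/2$. Therefore

$$\eta\,p(B)\,\ell(B)\le\varepsilon r\,p(B)^2/2\le\varepsilon\sum_{j\in B}\ell_jC_j.$$

Summing over all bands and applying Lemma 4 gives

$$\hat F_v-F_v(\pi')\le2\varepsilon F_\ell(\pi')\le2\varepsilon(1+\varepsilon)\Lambda\le3\varepsilon\Lambda.$$

Thus $\hat F_v\le F_v(\pi^*)+4\varepsilon\Lambda$. Now take $v=w$ and $v=\lambda u$, and use (5). ∎

**Lemma 6.** *For fixed $\varepsilon$ and given bands, one can compute in polynomial time a list of plans with the following property. For every plan, some listed plan has both charges $\hat F_w$ and $\hat F_u$ at most $1+\varepsilon$ times as large.*

*Proof.* We build plans band by band. The *state* of a partial plan records the length, $w$-weight and $u$-weight $(x_b,y_b,z_b)$ of each block $b=1,\dots,q$ of the current band. It also records the two charges of the finished bands. These $3q+2$ coordinates are non-negative integers of polynomial bit length, and are initially zero.

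A step either assigns the next job to one of the $q$ blocks, or closes a fully assigned band. The starting time $t$ of a band does not depend on the plan. Closing the band adds

$$\sum_b y_b(t+x_1+\dots+x_b)\qquad\text{and}\qquad\sum_b z_b(t+x_1+\dots+x_b)$$

to the two charges, and resets the block coordinates to zero. There are at most $2n$ steps.

Let $\gamma=1+\varepsilon/(8n)$. Divide each coordinate axis into $\{0\}$ and the intervals $[\gamma^h,\gamma^{h+1})$. As $q$ is constant, this divides the states into polynomially many boxes. In each step we extend all retained states in all possible ways. We then retain one state from each occupied box, together with its partial plan.

Fix any plan. We claim that after $i$ steps some retained state has block coordinates at most $\gamma^i$ times, and charges at most $\gamma^{2i}$ times, those of the fixed plan. Copying the next step of the fixed plan preserves these bounds, because the two displayed expressions have degree two and non-negative coefficients. Passing to the retained state of the same box loses at most another factor $\gamma$. The claim follows by induction, and $\gamma^{4n}\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

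The algorithm computes these lists for all guesses $V$ and $s$. Among the listed plans with $\hat F_u\le(1+\varepsilon)(1+8\varepsilon)U$, it returns one with smallest $\hat F_w$. By Lemmas 5 and 6 such a plan exists, and its schedule has cost at most $(1+\varepsilon)(1+12\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ gives the result of this section.

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a polynomial time algorithm that, given a feasible instance of CWSCT, finds a schedule with $F_w\le(1+\varepsilon)\mathrm{OPT}$ and $F_u\le(1+\varepsilon)U$.*

## 4 Something about Transpositions

The scheme in [7] moves by transpositions between two optimal solutions of a Lagrangian relaxation. Lemma 4 of [7] asserts that each transposition raises the cost by at most $2\varepsilon\,\mathrm{OPT}$. To secure this, the scheme guesses the pairs with $w_ip_j-w_jp_i\ge\varepsilon\,\mathrm{OPT}$ that $\pi^*$ runs in the expensive order, $j$ before $i$. However, a pair that $\pi^*$ runs in the cheap order may remain unconstrained, and the relaxation may reverse it.

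For an example, fix $\varepsilon$, let $N$ be large, and take three jobs with

$$p=(1,1,N),\qquad w=(N+1,N,1),\qquad u=(1,2,2N^2+2N-2).$$

Let $U=F_u(2,1,3)=F_u(1,2,3)-1$. Every order that does not end with job 3 costs more than $N^2$. So $\pi^*=(2,1,3)$ and $\mathrm{OPT}=4N+4$. There is no pair to be guessed, and the correct guess leaves the relaxation unconstrained.

At $\lambda=1/2$, the ratios $(w_j+\lambda u_j)/p_j$ are $N+\frac32$, $N+1$ and $N+1$. The optimal solutions of the relaxation are the infeasible order $(1,2,3)$ and the feasible order $(1,3,2)$, so this multiplier is optimal. The transposition between them raises the cost by $N^2-1$, which exceeds $2\varepsilon\,\mathrm{OPT}$. This example refutes only the lemma. Theorem 1 shows that no other guessing strategy can repair the scheme, unless P = NP.

The transposition argument does prove an additive bound.

**Lemma 7.** *For a feasible instance, a feasible schedule of cost at most $\mathrm{OPT}+\max_{i,j}w_ip_j$ can be found in polynomial time.*

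*Proof.* We maintain a value $\lambda\ge0$, initially zero, and a schedule sorted by non-increasing ratio $(w_j+\lambda u_j)/p_j$. If the first schedule is feasible, then it is optimal.

As long as the schedule is infeasible, it does not minimize $F_u$. So some job $i$ directly precedes a job $j$ with $u_i/p_i<u_j/p_j$. Raise $\lambda$, possibly by zero, until the first such pair is tied, and swap that pair. The schedule stays sorted. Each swap removes one inversion of the ratios $u_j/p_j$, so we reach a feasible schedule after at most $\binom n2$ swaps.

Let $\sigma$ be the last infeasible schedule. Smith's rule gives $F_w(\sigma)+\lambda F_u(\sigma)\le\mathrm{OPT}+\lambda U$. Since $F_u(\sigma)>U$, we have $F_w(\sigma)\le\mathrm{OPT}$. The last swap adds at most $w_ip_j$ to the cost. ∎

Let $\kappa=\min\{p_{\max}/p_{\min},\,w_{\max}/w_{\min}\}$ and $r=\lceil\kappa/\varepsilon\rceil$. If $n\le r$, we try all schedules. Otherwise we guess $r$ jobs of $\pi^*$ together with their order:

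- If $\kappa=p_{\max}/p_{\min}$, we guess the first $r$ jobs. Any remaining jobs $i,j$ then satisfy $\mathrm{OPT}\ge w_i\,r\,p_{\min}\ge w_ip_j/\varepsilon$.
- Otherwise we guess the last $r$ jobs. Any remaining jobs $i,j$ then satisfy $\mathrm{OPT}\ge r\,w_{\min}\,p_j\ge w_ip_j/\varepsilon$.

A fixed prefix or suffix changes $F_w$ and $F_u$ only by known constants. So ordering the remaining jobs is an instance of CWSCT with an adjusted budget, and Smith's rule tests its feasibility. We apply Lemma 7 for every feasible guess and return the cheapest schedule found. For the correct guess, the additive error is at most $\varepsilon\,\mathrm{OPT}$. There are at most $n^r$ guesses.

**Theorem 3.** *CWSCT has a PTAS, with the budget respected exactly, on every class of instances in which $\min\{p_{\max}/p_{\min},\,w_{\max}/w_{\min}\}$ is bounded by a constant.*
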